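# Strongly Consistent Code-Based Order Estimation for Finite-Rank Model Classes, with a Penalty of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—Data are observed from an unknown stationary ergodic source on an alphabet of $q$ letters. Kieffer gave strongly consistent code-based rules for identification and order estimation in constrained finite-state model classes, with a penalty exponential in the order. Both of his theorems are extended to constrained classes of finite Hankel rank, which include finite-state and hidden quantum Markov classes. The main result determines, within a factor of four, the smallest penalty proportional to $r^2\log n$ that recovers the rank $r$. The penalty $\lambda(q-1)r^2\log n$ is strongly consistent for $\lambda\ge1$, with no prior bound on the rank and no regularity assumption. It is inconsistent for $\lambda<1/4$. The proof shows that the leading term in the likelihood gained by overfitting is bounded in terms of the excess rank alone.

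**Index Terms**—Finite-rank sources, observable operator models, order estimation, maximum likelihood codes, minimal penalties.

## I. INTRODUCTION

Let $\mu$ be the unknown distribution of a stationary ergodic sequence $X_1,X_2,\ldots$ over a finite alphabet. Kieffer [1] showed how comparisons of codeword lengths can locate $\mu$ among given classes of finite-state models.

A finite-state source has a matrix of word probabilities $(\mu(xw))_{x,w}$ of finite rank. Sources with this property are also called linearly dependent processes or observable operator models [2]. They include the outputs of finite-dimensional quantum memories, some of which have no finite-state description. They also include sources with no finite-dimensional quantum description [3]. We study Kieffer's two problems in this larger family.

### A. Identification Problems

Here the task is to decide whether $\mu$ belongs to one given class. The solution in [1] counts types of hidden state sequences, and a finite-rank source need not have such sequences. We replace the count of types by a count of linear dimensions. Theorem 1 then gives Kieffer's conclusion for every constrained finite-rank class.

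### B. Order Estimation Problems

Here the task is to find the first member of an increasing sequence of classes that contains $\mu$. The penalty for the $i$th class in [1] is at least $2^{i-1}\log n$. For hidden Markov models, other consistent estimators are due to Finesso [4] and to Liu and Narayan [5]. Gassiat and Boucheron [6] obtained strong consistency without a prior bound, using a penalty cubic in the number of states.

For Markov chains, Csiszár and Shields [7] proved that the Bayesian information criterion (BIC) is consistent. Penalties of order $\log\log n$ suffice for Markov chains under a cutoff [8] and for location mixtures [9]. Yonekura *et al.* [10] and Fuh and Pang [11] prove consistency of BIC for general latent-state models. They treat finitely many candidates under regularity conditions such as identifiability, which fail when the rank is overfitted.

These results do not cover the class of all sources of rank at most $r$. For that class, even our extension of Kieffer's theorem gives only a penalty of order $r^3\log n$. Theorem 2 lowers this to $r^2\log n$ and shows that neither factor can be reduced in order. In particular, iterated-logarithm penalties fail.

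Section II states the results. Section III deals with models that are far from the source, and Section IV approximates the remaining models by polynomials. The theorems are proved in Section V. The Appendix contains four auxiliary lemmas.

## II. STATEMENT OF PRINCIPAL RESULTS

### A. Notation

The alphabet $A$ has $q\ge2$ letters. A word $x$ has length $|x|$, and $\emptyset$ is the empty word. We write $X^n=X_1\cdots X_n$. The logarithms $\log$ and $\ln$ have bases $2$ and $e$. "Ergodic" includes stationarity, and $\arg\min$ selects the smallest minimizer.

For a signed measure $\gamma$ on $A^\infty$, let $\gamma(x)$ be the measure of the cylinder determined by $x$. Put $\|\gamma\|_t=\sum_{x\in A^t}|\gamma(x)|$, which is nondecreasing in $t$. For a vector or matrix, $|\cdot|$ is the sum of the absolute values of the entries. Finally,
$$D(0)=0,\qquad D(m)=(q-1)m^2+1\quad(m\ge1).$$

### B. Rank and States

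Define operators, acting on the right, by $(\gamma T_x)(w)=\gamma(xw)$. Then $T_{xw}=T_xT_w$, and $T=\sum_{\sigma\in A}T_\sigma$ is the shift on measures.

For a probability measure $P$, let $V(P)$ be the linear span of the measures $PT_x$. Its dimension is the *rank* of $P$. Let $\mathcal R_r$ be the class of all probability measures of rank at most $r$, stationary or not.

A *state* of $P$ is a probability measure in $V(P)$. Conditional measures, shifts and convex combinations of states are states. Every state of a member of $\mathcal R_r$ lies in $\mathcal R_r$.

### C. Constrained Finite-Rank Model Classes

A *constrained finite-rank model class* is a nonempty weakly closed subset $M$ of some $\mathcal R_r$ that contains, with each $P$, all finite convex combinations of the conditional measures $P(\cdot|x)$. The following are examples.

1. Every constrained finite-state class of [1]. Such a class is given by a compact set of $j$-state transition functions and an arbitrary initial distribution. Ranks are at most $j+1$, and conditioning and mixing change only the initial distribution.
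2. The class given by a compact set of quantum instruments on $\mathbb C^j$ and an arbitrary initial density matrix. Ranks are at most $j^2$.
3. The class $\mathcal R_r$ itself, which is closed because it is defined by the vanishing of minors.

### D. Maximum Likelihood Codes

A *code* assigns binary words to words over $A$ and is prefix-free on each $A^n$. Put
$$\tau_M(x)=\sup_{P\in M}P(x),\qquad \tau_M(n)=\sum_{x\in A^n}\tau_M(x),\qquad \tau_r=\tau_{\mathcal R_r}.$$
As in [1], Shtarkov's maximum likelihood code $\phi_M$ gives $x\in A^n$ the length $1+\lceil\log(\tau_M(n)/\tau_M(x))\rceil$ if $\tau_M(x)>0$, and $1+\lceil2n\log q\rceil$ otherwise. Lemmas A.1 and A.2 show that
$$\tau_r(n)\le\Lambda_r(n):=r^2\binom{n+D(r)}{D(r)}\le4n^{D(r)},\qquad n\ge2.\tag{2.1}$$

### E. Results for Constrained Classes

**Theorem 1:** Let $X$ have ergodic distribution $\mu$.

(a) Let $M$ be a constrained finite-rank class with $\tau_M(n)=O(n^\beta)$, and let $\alpha>\beta+1$. Let $\phi_0$ be a code whose rate converges almost surely to the entropy rate on every ergodic source. Then, almost surely,
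$$|\phi_0(X^n)|+\lceil\alpha\log n\rceil-|\phi_M(X^n)|$$
tends to $+\infty$ if $\mu\in M$ and to $-\infty$ if $\mu\notin M$.

(b) Let $M^1\subset M^2\subset\cdots$ be constrained finite-rank classes whose union contains $\mu$. Suppose that $\tau_{M^i}(n)=O(n^{\beta_i})$, that $j_1\ge0$, and that $j_{i+1}>j_i+\beta_i+1$. Then
$$\arg\min_i\{|\phi_{M^i}(X^n)|+\lceil j_i\log n\rceil\}\to\min\{i:\mu\in M^i\}\quad\text{a.s.}$$

*Discussion:* The exponents exist by (2.1). Part (a) contains Theorem 1 of [1]. Part (b), with $\beta_i=j_i$, contains Theorem 2 of [1]. Cumulative penalties of this kind appear in [5], [6]. Avoiding the accumulation is the main work of this paper.

### F. Estimation of the Rank

For $\lambda>0$ define
$$\hat r_\lambda(X^n)=\arg\min_{r\ge1}\{-\log\tau_r(X^n)+\lambda(q-1)r^2\log n\}.$$

**Theorem 2:**

(a) If $\lambda\ge1$, then $\hat r_\lambda(X^n)$ converges almost surely to the rank of the source, for every ergodic source of finite rank.

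(b) If $\lambda<1/4$, then $\Pr\{\hat r_\lambda(X^n)=1\}\to0$ for the uniform i.i.d. source, whose rank is one.

This follows from two bounds on the likelihood ratio.

**Theorem 3:**

(a) Let $\mu$ be ergodic of finite rank $r_0$. There is a constant $C$ such that, almost surely, for all large $n$ and simultaneously for all $r\ge r_0$,
$$\log\frac{\tau_r(X^n)}{\mu(X^n)}\le D(r-r_0)\log n+Cr\log\log n.$$

(b) Let $\mu$ be uniform i.i.d., let $r\ge3$, and let $\beta<(q-1)(r-1)(r-2)/4$. Then
$$\Pr\Big\{\log\frac{\tau_r(X^n)}{\mu(X^n)}\ge\beta\log n\Big\}\to1.$$

*Discussion:* By (2.1), the lengths $2+\lceil-\log\tau_r(x)+D(r)\log n\rceil$ satisfy Kraft's inequality for $n\ge2$. In the proof of Theorem 2(a) the true rank wins by a margin tending to infinity. Selecting the shortest of these codewords is therefore a strongly consistent code-based rule.

Theorem 3 also restricts penalties of any other form. Consistency at the uniform source, even in probability, requires
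$$\liminf_{n\to\infty}\frac{\operatorname{pen}(r,n)-\operatorname{pen}(1,n)}{\log n}\ge\frac{(q-1)(r-1)(r-2)}4,\qquad r\ge3.$$

The usual parameter count for a stationary model of rank $r$ is $(q-1)r^2$, so BIC corresponds to $\lambda=1/2$. We do not settle the range $1/4\le\lambda<1$. For $\lambda=1/2$ and $r_0\ge2$, Theorem 3(a) does show that ranks strictly between $r_0$ and $3r_0$ are eventually never selected.

## III. SEPARATION OF MODELS FROM THE SOURCE

### A. Separation from a Fixed Class

The next result plays the role that divergence-rate distance plays in [1].

**Proposition 1:** Let $M$ be a constrained finite-rank class and let $\mu\notin M$ be ergodic. For some $c>0$, almost surely $\tau_M(X^n)\le e^{-cn}\mu(X^n)$ for all large $n$.

*Proof:* Since $M$ is closed, there are $k$ and $\delta>0$ with $\|P-\mu\|_k\ge3\delta$ for all $P\in M$. Call a word of length $w\ge k$ *atypical* if its empirical distribution of overlapping $k$-blocks is at $\ell^1$ distance more than $\delta$ from the $k$-block law of $\mu$. Fix $w$ so large that $\mu(\text{atypical})<\delta/4$.

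Under $P\in M$, the mean of this empirical distribution is the $k$-block law of an average of shifts of $P$. That average belongs to $M$. Hence $3\delta\le\delta+2P(\text{atypical})$, so $P(\text{atypical})\ge\delta$.

Let $B_n$ consist of the words of length $n$ in which, for at least one of the $w$ offsets, at most a fraction $\delta/2$ of the successive disjoint $w$-blocks are atypical. By the ergodic theorem, almost surely $X^n\in B_n$ for large $n$.

Under $P\in M$, each block is atypical with conditional probability at least $\delta$ given the past. Azuma's inequality gives $c>0$ such that $\sup_{P\in M}P(B_n)\le e^{-3cn}$ for large $n$. If $M\subset\mathcal R_r$, Lemmas A.1 and A.2 give $\sum_{x\in B_n}\tau_M(x)\le\Lambda_r(n)e^{-3cn}$. Thus
$$\mu\{x\in B_n:\tau_M(x)>e^{-cn}\mu(x)\}\le\Lambda_r(n)e^{-2cn},$$
and the Borel–Cantelli lemma applies. ∎

### B. Near and Far Models

From here through Section IV, $\mu$ is ergodic of rank $r_0$ and $n$ is large. Put
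$$L=\ln n,\quad R=e^{L^4},\quad \varepsilon=L^{-\kappa},\quad K=\lfloor n\varepsilon^2/L^5\rfloor,\quad h=\lfloor\varepsilon K\rfloor.$$
The absolute constant $\kappa\ge1$ will be chosen in Section IV.

Constants $C$ depend only on $\mu$ and $q$. We write $x\lesssim y$ if $x\le CL^cy$ for an absolute constant $c$ that does not depend on $\kappa$. All estimates hold for $n$ beyond a threshold depending only on $\mu,q,\kappa$, uniformly over models of rank at most $L$.

Call $P$ *near* if $\|s-s^*\|_{2K}\le\varepsilon$ for some state $s$ of $P$ and some state $s^*$ of $\mu$. Otherwise call $P$ *far*.

**Lemma 1:**

(a) If $P$ is far, then $\sum_{x\in A^t}\sqrt{P(x)\mu(x)}\le1/R$ for $n/2\le t\le n$.

(b) If $P$ is near, it has states $\pi,s,s'$ with
$$\|\pi-\mu\|_K\le2\varepsilon,\qquad \pi-\pi T=(s-s')/K.\tag{3.1}$$

*Proof:* (a) Given any past possible under both measures, the two conditional laws of the next $2K$ letters are more than $\varepsilon$ apart in $\ell^1$. Their Hellinger affinity is at most $e^{-\varepsilon^2/8}$. The sum is therefore at most $\exp(-\lfloor t/2K\rfloor\varepsilon^2/8)\le1/R$.

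(b) Stationarity gives $\mu(xw)\le\mu(w)$, so every member of $V(\mu)$ has a bounded density with respect to $\mu$. By ergodicity, the fixed vectors of $T$ in $V(\mu)$ are the multiples of $\mu$. The range of $1-T$ on $V(\mu)$ is thus the subspace of measures of total mass zero. Consequently $s^*-\mu=\gamma(1-T)$ for some $\gamma$ of total variation at most $C$.

Take $\pi=K^{-1}\sum_{t<K}sT^t$ and $s'=sT^K$. For $t<K$ we have $\|(s-s^*)T^t\|_K\le\varepsilon$. Hence $\|\pi-\mu\|_K\le\varepsilon+2C/K\le2\varepsilon$. The second relation in (3.1) follows by telescoping. ∎

## IV. POLYNOMIAL APPROXIMATION OF NEAR MODELS

Write $\tau=\tau_{\lfloor L\rfloor}$. A word of length at most $n$ is *good* if each of its contiguous subwords $w$ satisfies $\tau(w)\le R\mu(w)$. The set $\mathcal G$ of good words is closed under taking such subwords, and $\mu$ is positive on it.

**Proposition 2:** For a suitable $\kappa$, the following holds. Every near $P$ of rank $r\le L$ has $r\ge r_0$, and can be assigned a function $\tilde P:\mathcal G\to\mathbb R$ with
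$$\sum_{x\in\mathcal G}|P(x)-\tilde P(x)|\le1/R.$$
For each such $r$, these functions span a space of dimension at most
$$N_r=(n/2)^{D(r-r_0)}L^{Cr}.$$

We prepare the proof with two lemmas.

### A. Series Indexed by Words

Choose words $v_1,\ldots,v_{r_0}$ and $u_1=\emptyset,u_2,\ldots,u_{r_0}$ such that $\Theta=(\mu(v_iu_j))$ is invertible. Let $\ell\ge1$ bound their lengths.

For a signed measure $\gamma$, let $\gamma Y$ be the row $(\gamma(u_j))_j$. The map $Y$ identifies $V(\mu)$ with $\mathbb R^{r_0}$. Let $\Gamma_x$ be the matrix of $T_x$ under this identification. Then
$$\gamma T_xY=\gamma Y\Gamma_x\quad(\gamma\in V(\mu)),\qquad (\mu(v_ixu_j))_{i,j}=\Theta\Gamma_x.\tag{4.1}$$
In particular, $\sum_{x\in A^t}|\Gamma_x|\le C$ for all $t$.

We use formal series $f=\sum_xf(x)x$ with matrix coefficients, multiplied by the rule $(fg)(x)=\sum_{x=uw}f(u)g(w)$. Define
$$|f|_t=\sum_{x\in\mathcal G\cap A^t}|f(x)|,\qquad \|f\|=\sum_{t=0}^n n^{-2t/h}|f|_t.$$
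Since subwords of good words are good, $\|fg\|\le\|f\|\,\|g\|$. Convergence of series below refers to this seminorm.

Put $a=\sum_{\sigma\in A}\Gamma_\sigma\sigma$. Then $(1-a)^{-1}$ has coefficients $\Gamma_x$.

For a real function $\psi$ on the words of length at most $H$, define
$$\psi^\circ(x)=\begin{cases}\psi(x)-\sum_\sigma\psi(x\sigma),&|x|<H,\\ \psi(x),&|x|=H,\end{cases}\qquad \psi^\sharp(x)=\sum_{|w|\le H-|x|}|\psi^\circ(xw)|.\tag{4.2}$$
Call $\psi$ *$\theta$-tame* if $\psi^\sharp(\emptyset)\le\theta$ and $\psi^\sharp(x)\le\theta R^2\mu(x)$ for all good $x$ in its domain. Define *left $\theta$-tame* in the same way, with $\sigma x$ and $wx$ replacing $x\sigma$ and $xw$.

**Lemma 2:** Let $H,k\ge1$, and let $\psi$ be defined on the words of length at most $H+\ell$.

(a) If $\psi$ is $\theta$-tame, the rows $f(x)=(\psi(xu_j))_j$ satisfy
$$\sum_{t\le H}|f(1-a^k)|_t\lesssim\theta\sqrt{kH}.$$

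(b) If $\psi$ is left $\theta$-tame, the columns $g(x)=\Theta^{-1}(\psi(v_ix))_i$ satisfy
$$\sum_{t\le H}|(1-a^k)g|_t\lesssim\theta\sqrt{kH}.$$

*Proof:* (a) The degrees $t<k$ contribute at most $C\theta\min(k,H+1)\le C\theta\sqrt{kH}$.

Consider a good word $xx'$ with $|x'|=k$, and put $\delta_x(w)=\psi(xw)-\psi(x)\mu(w|x)$. By (4.1) applied to $\mu(\cdot|x)$, the coefficient of $xx'$ in $f(1-a^k)$ is
$$(\delta_x(x'u_j))_j-(\delta_x(u_j))_j\Gamma_{x'}.$$
Sum over $x'$ and good $x$. Now apply Lemma A.3 with $Q=R^2$ and with each of the nonzero increments $k+|u_j|$ and $|u_j|$. These increments are at most $(1+\ell)k$.

(b) Put $\delta_x(w)=\psi(wx)-\psi(x)\mu(wx)/\mu(x)$. By (4.1), $\Theta^{-1}(\mu(v_ix))_i$ is the first column of $\Gamma_x$. The coefficient of $x'x$ in $(1-a^k)g$ is therefore
$$\Theta^{-1}(\delta_x(v_ix'))_i-\Gamma_{x'}\Theta^{-1}(\delta_x(v_i))_i.$$
Proceed as in (a), applying Lemma A.3 to reversed words and to the time reversal of $\mu$. ∎

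### B. A Two-Sided Estimate

Fix a near $P$ of rank $r\le L$, with states as in (3.1). By Lemma A.1, $V(P)$ has a basis of states in which every state has coordinates in $[-1,1]$. We use these coordinates and regard $T_x$ and $Y$ as matrices on $V(P)$.

Let $\iota$ be $\Theta^{-1}$ times the matrix with rows $\pi T_{v_i}$. Put
$$b=\sum_\sigma T_\sigma\sigma,\qquad F=\iota(1-b)^{-1}Y,\qquad \Delta=F-(1-a)^{-1}.$$
Then
$$\Delta(x)=\Theta^{-1}\big((\pi-\mu)(v_ixu_j)\big)_{i,j}.\tag{4.3}$$
Hence $|\Delta|_t\le C$ for all $t$, and the matrix $G=\iota Y$ satisfies $|G-I|\le C\varepsilon$.

**Lemma 3:** For all $k,k'\ge1$,
$$\|(1-a^k)\Delta(1-a^{k'})\|\lesssim\varepsilon\sqrt{kk'}.$$

*Proof:* Let $1\le H\le h$.

*Step 1: Differences on the right.* On words of length at most $H+\ell$, consider $\psi(x)=(\pi-\mu)(v_ix)$. It has $\psi^\sharp(\emptyset)\le2\varepsilon$ and $\psi^\sharp(x)\le2\tau(x)$, so it is $2\varepsilon$-tame. Lemma 2 and (4.3) give
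$$\sum_{t\le H}|\Delta(1-a^{k'})|_t\lesssim\varepsilon\sqrt{k'H}.\tag{4.4}$$

*Step 2: A basis adapted to $H$.* Put $H'=2H+\ell$, and give $V(P)$ the norm
$$\|\gamma\|_*=\|\gamma\|_{H'}+|\gamma|/n.$$
States have norm at most $2$. Lemma A.1, applied to the unit ball, supplies rows $\gamma_p$ and columns $c_p$, $1\le p\le r$, such that
$$\sum_pc_p\gamma_p=I,\qquad \|\gamma_p\|_*\le1,\qquad |\gamma c_p|\le\|\gamma\|_*\quad(\gamma\in V(P)).$$

On words of length at most $H'$, we have $\gamma_p^\sharp(\emptyset)\le1$ and $\gamma_p^\sharp(x)\le|\gamma_p|\tau(x)\le n\tau(x)$. So $\gamma_p$ is $1$-tame, and the series with coefficients $f_p(x)=\gamma_pT_xY$ satisfies
$$\sum_{t\le2H}|f_p(1-a^{k'})|_t\lesssim\sqrt{k'H}.\tag{4.5}$$

*Step 3: Differences on the left.* Put $g_p(x)=(\iota T_x-\Gamma_x\iota)c_p$. Then $g_p(x)=\Theta^{-1}(\psi(v_ix))_i$, where
$$\psi(x)=\zeta_xc_p,\qquad \zeta_x=\pi T_x-(\mu T_xY)\iota\in V(P).$$
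We check that $\psi$ is left $C\varepsilon$-tame on words of length at most $H'$, using the left versions of (4.2).

For $|x|<H'$, stationarity of $\mu$ and (3.1) give
$$|\psi^\circ(x)|=K^{-1}|(s-s')T_xc_p|\le2(s(x)+s'(x))/K.$$
These terms total at most $4H'/K\le C\varepsilon$.

For $|x|=H'$, we have $|\psi^\circ(x)|\le\|\zeta_x\|_*\le2\pi(x)+C\mu(x)$. Moreover, (4.1) gives
$$\zeta_x(w)=(\pi-\mu)(xw)-(\mu T_xY)\Theta^{-1}\big((\pi-\mu)(v_iw)\big)_i.$$
Since $2H'\le K$, it follows that
$$\sum_{|x|=H'}\|\zeta_x\|_*\le C\varepsilon+Cr/n\le C\varepsilon.$$
Thus $\psi^\sharp(\emptyset)\le C\varepsilon$.

Every state $\gamma$ of $P$ or $\mu$ satisfies $\sum_{w\in A^t}\gamma(wx)=(\gamma T^t)(x)\le\tau(x)$. The pointwise bounds on $\psi^\circ$ therefore give $\psi^\sharp(x)\le C\tau(x)$, which completes the check. Lemma 2 yields
$$\sum_{t\le2H}|(1-a^k)g_p|_t\lesssim\varepsilon\sqrt{kH}.\tag{4.6}$$

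Now
$$\Delta=\sum_pg_p\,\gamma_pY+(1-a)^{-1}(G-I),$$
where $|\gamma_pY|\le r_0$. Since $(1-a^k)(1-a)^{-1}=\sum_{j<k}a^j$, we also obtain
$$\sum_{t\le H}|(1-a^k)\Delta|_t\lesssim\varepsilon\sqrt{kH}.\tag{4.7}$$

*Step 4: Differences on both sides.* Let $\Xi=(1-a^k)\Delta(1-a^{k'})$. If $|w|=k$ and $|w'|=k'$, direct expansion gives
$$\Xi(wxw')=(\iota T_w-\Gamma_w\iota)\,T_x\,(T_{w'}Y-Y\Gamma_{w'}).$$
Insert $I=\sum_pc_p\gamma_p$ at any position in the product $T_x$. For $|x'|\ge k$ and $|x''|\ge k'$, this gives
$$\Xi(x'x'')=\sum_p\big[(1-a^k)g_p\big](x')\,\big[f_p(1-a^{k'})\big](x'').$$
Consequently, for $k\le j\le t-k'$,
$$|\Xi|_t\le\sum_p|(1-a^k)g_p|_j\,|f_p(1-a^{k'})|_{t-j}.$$
When $t>H\ge2(k+k')$, there are at least $H/2$ such $j$. Averaging over them and using (4.5) and (4.6),
$$\sum_{H<t\le2H}|\Xi|_t\lesssim H^{-1}\,\varepsilon\sqrt{kH}\sqrt{k'H}=\varepsilon\sqrt{kk'}.\tag{4.8}$$

Put $H_0=\min(h,2(k+k'))$. The degrees up to $H_0$ contribute $\lesssim\varepsilon\sqrt{kk'}$ to $\|\Xi\|$. This follows from (4.4) if $k\ge k'$ and from (4.7) otherwise, because the remaining factor $1-a^k$ or $1-a^{k'}$ costs at most a factor $C$.

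The degrees in $(H_0,h]$ are covered by at most $2L$ intervals of the form in (4.8). The degrees above $h$ have weight at most $n^{-2}$, so they contribute at most $C/n$. ∎

### C. Construction of the Approximants

We divide the factor $1-a$ equally between the two sides of $\Delta$. This is an analogue of fractional integration by parts in pathwise integration [12].

*Proof of Proposition 2:* Write $(1-z)^{1/2}=1-\sum_{k\ge1}\omega_kz^k$, where $0<\omega_k\le k^{-3/2}$ and $\sum_k\omega_k=1$. Let $S=(1-a)^{1/2}$. On words of length at most $n$,
$$S=\sum_k\omega_k\big(1-a^{\min(k,n+1)}\big),\qquad\text{and}\qquad \sum_k\omega_k\sqrt{\min(k,n+1)}\le CL.$$
Lemma 3 shows that $W=S\Delta S$ satisfies $\|W\|\lesssim\varepsilon$. Fix $\kappa$ so large that $\|W\|\le1/4$ for large $n$.

The constant term $G$ of $F$ is invertible. Hence $F$ is an invertible series, and $r\ge r_0$. Since $SFS=1+W$, the series
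$$U=1-S^{-1}F^{-1}S^{-1}=1-(1+W)^{-1}$$
has $\|U\|\le1/3$. Thus, on good words,
$$F=S^{-1}\Big(\sum_{j\ge0}U^j\Big)S^{-1}.\tag{4.9}$$
We have $\|S\|\le C$, and therefore $\|F^{-1}\|=\|S(1+W)^{-1}S\|\le C$. The coefficients of $(1-z)^{-1/2}$ lie in $[0,1]$, so $\|S^{-1}\|\le Cn$.

Now change the basis of $V(P)$ to the rows of $\iota$ followed by a basis of $\ker Y$. This does not affect $F$ or $U$. In blocks of sizes $r_0$ and $m=r-r_0$,
$$\iota=(I\ \ 0),\qquad Y=\begin{pmatrix}G\\0\end{pmatrix},\qquad b=\begin{pmatrix}b_{11}&b_{12}\\b_{21}&b_{22}\end{pmatrix}.$$
Let $(z_1,z_2)$ be the coordinates of $P$. Block elimination gives
$$F^{-1}=G^{-1}\big(1-b_{11}-b_{12}(1-b_{22})^{-1}b_{21}\big)\tag{4.10}$$
and
$$(z_1,z_2)(1-b)^{-1}Y=yF,\qquad y=z_1+z_2(1-b_{22})^{-1}b_{21}.\tag{4.11}$$

The coefficient of $x$ in $yF$ is $(P(xu_j))_j$. Hence $\|y\|\le\|yF\|\,\|F^{-1}\|\le Cn$, and $P$ is the first component of $yF$. Put $J=\lceil L^5n/h\rceil\le L^{3\kappa+11}$, and let $\tilde P$ be the first component of
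$$yS^{-1}\Big(\sum_{j<J}U^j\Big)S^{-1}.$$
By (4.9),
$$\sum_{x\in\mathcal G}|P(x)-\tilde P(x)|\le Cn^{2n/h}\,n^3\,3^{-J}\le1/R.$$

It remains to count dimensions. The series $S$ depends only on $\mu$. By (4.10) and (4.11), each $\tilde P(x)$ is a fixed polynomial in two groups of variables:

- the $q$ matrices of size $m\times m$ that make up $b_{22}$, in which its degree is at most $n$;
- the at most $Cr$ entries of $z_1,z_2,G^{-1},b_{11},b_{12},b_{21}$, in which its degree is at most $3J$.

For invertible $Z$, this polynomial is unchanged by the substitution
$$(z_2,b_{12},b_{21},b_{22})\mapsto(z_2Z,\ b_{12}Z,\ Z^{-1}b_{21},\ Z^{-1}b_{22}Z).$$
Lemma A.2 bounds the dimension by $5(n/2)^{D(m)}(3J+1)^{Cr}$, which has the required form. ∎

## V. PROOFS OF PRINCIPAL RESULTS

**Proof of Theorem 1:** Given Proposition 1, the argument follows [1].

If $\mu\notin M$, Proposition 1 and the Shannon–McMillan–Breiman theorem show that $\liminf n^{-1}|\phi_M(X^n)|$ exceeds the entropy rate almost surely. If $\mu\in M$, then $|\phi_M(X^n)|\le-\log\mu(X^n)+O(\log n)$. These facts prove the case $\mu\notin M$ of (a) and exclude underestimation in (b).

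If $\mu\in M$, then $\mu(x)\le4\tau_M(n)2^{-|\phi_M(x)|}$ on $A^n$. For any code $\phi$ and any real $z$, Kraft's inequality gives
$$\Pr\{|\phi(X^n)|+z\le|\phi_M(X^n)|\}\le4\tau_M(n)2^{-z}.$$
For (a), take $z=\alpha\log n-Q$ with an arbitrary integer $Q$. The bound is summable in $n$.

For (b), let $i_0$ be the true order. The probability that a given $i>i_0$ is preferred to $i_0$ is at most $8\tau_{M^{i_0}}(n)n^{j_{i_0}-j_i}$. This is summable over $i>i_0$ and $n\ge2$. The Borel–Cantelli lemma completes both parts. ∎

**Proof of Theorem 3(a):** Let $n$ run through the powers of two. We treat all sample sizes $t\in(n/2,n]$ at once. For any probability measures $P_1,\ldots,P_N$, the maximal inequality for nonnegative supermartingales gives
$$\Pr\Big\{\sup_t\sum_{i\le N}\frac{P_i(X^t)}{\mu(X^t)}\ge Nz\Big\}\le1/z.\tag{5.1}$$
Write $\Lambda=\Lambda_{\lfloor L\rfloor}(n)$. Both $\Lambda$ and $\max_{r_0\le r\le L}N_r$ are $R^{o(1)}$.

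*Good words.* By stationarity and (2.1), $\Pr\{X^n\notin\mathcal G\}\le n^2\Lambda/R$.

*Far models of rank at most $L$.* On words of length at most $n$, Lemmas A.1 and A.2 bound their supremum by $2\sum_iP_i$, for at most $\Lambda$ far models $P_i$. Take square roots and apply Markov's inequality and Lemma 1(a). Outside an event of probability $2n\Lambda/R$, all these far models satisfy $P(X^t)\le\mu(X^t)$ for every $t\in(n/2,n]$.

*Near models of rank $r\in[r_0,L]$.* For good $x$, let $E(x)$ be the supremum of $|P(x)-\tilde P(x)|$ over these models. The differences $P-\tilde P$ span a space of dimension at most $\Lambda+N_r$. Proposition 2 and Lemma A.1 therefore give
$$\sum_{x\in\mathcal G}E(x)\le(\Lambda+N_r)/R.$$
Applying Lemma A.1 to the functions $\tilde P$, we obtain at most $N_r$ models $P_i$ such that every near $P$ of rank $r$ satisfies
$$P(x)\le2\sum_iP_i(x)+(2N_r+1)E(x),\qquad x\in\mathcal G.$$
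The probability that the last term exceeds $\mu(X^t)$ at some good $X^t$ is at most $(2N_r+1)(\Lambda+N_r)/R$.

Use (5.1) with $z=L^3$, and take a union over $r$. Outside an event of probability $L^{-2}+R^{-1+o(1)}$, every near model of each rank $r\le L$ satisfies
$$P(X^t)/\mu(X^t)\le2N_rL^3+1.$$

*Ranks $r>L$.* Apply Lemmas A.1 and A.2, and then (5.1) with $z=nr^2$. Outside an event of probability $O(1/n)$,
$$\tau_r(X^t)/\mu(X^t)\le2nr^2\Lambda_r(n)\qquad\text{for all }r>L.$$
Here $D=D(r)\ge r^2>L^2$, so
$$\binom{n+D}{D}\le\Big(\frac{e(n+D)}D\Big)^D\le(2en/L^2)^D\le(n/2)^DL^{-r^2}.$$
Also $D(r)-D(r-r_0)\le2qr_0r$ and $n\le e^r$. For large $n$, therefore,
$$2nr^2\Lambda_r(n)\le(n/2)^{D(r-r_0)}e^{Cr^2}L^{-r^2}\le(n/2)^{D(r-r_0)}.$$

The exceptional probabilities total $O(L^{-2})$, which is summable along powers of two. Since $n/2<t$ and $N_r$ increases with $r$, the assertion follows. ∎

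**Proof of Theorem 3(b):** We use weak observations of a hidden vector that is rotated by the data. Rotating memories occur in Jaeger's probability clock [2]; see also [3].

Put $m=r-1$ and $d=(q-1)m(m-1)/2$. We may assume $\beta>0$. Choose $\beta<\beta'<\beta''<d/2$, and then $\nu>0$ with $d(1/2-2\nu)>\beta''$. Let $\mathcal O$ be the family of Lemma A.4 with $\delta=n^{-1/2+2\nu}$. Its cardinality is polynomially bounded, and $n^{\beta''}/\#\mathcal O\to0$.

*The models.* Let $\chi$ equal $1$ on one letter, $-1$ on another, and $0$ on the rest. Put $\eta=(\beta'qm\ln n/n)^{1/2}$. For $O\in\mathcal O$, start from the unit row $\xi_1=e_1\in\mathbb R^m$. At time $t$, emit $\sigma$ with probability $(1+z\xi_{t,1})/q$, where $z=\eta\chi(\sigma)$, and set
$$\xi_{t+1}=\frac{\big(z+\xi_{t,1},\ \sqrt{1-z^2}\,\xi_{t,2},\ \ldots,\ \sqrt{1-z^2}\,\xi_{t,m}\big)}{1+z\xi_{t,1}}\,O_\sigma.$$
This is again a unit vector. Call the resulting measure $P_O$. The vector $P_O(X^{t-1})(1,\xi_t)$ is updated linearly by each letter, so $P_O\in\mathcal R_r$.

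*Correlations.* Let $\xi,\xi'$ correspond to $O,O'$ and be driven by the same uniform i.i.d. letters. Up to an error of size $C\eta^2$,
$$\xi_{t+1}=\big(\xi_t+\eta\chi(X_t)(e_1-\xi_{t,1}\xi_t)\big)O_{X_t}.$$
After the accumulated rotations are undone, the terms of order $\eta$ are martingale differences. Put
$$Z_t=\xi_t^{\mathsf T}\xi'_t,\qquad \Phi(Z)=q^{-1}\sum_\sigma O_\sigma^{\mathsf T}ZO'_\sigma,\qquad w=\lfloor n^{1-2\nu}\rfloor.$$
It follows that, for $i\le w$,
$$\big\|\mathbb E[Z_{t+i}\mid X^{t-1}]-\Phi^i(Z_t)\big\|_{\rm F}\le C\eta\sqrt w,$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

The map $\Phi$ is a contraction, and
$$\langle Z,Z-\Phi Z\rangle=\frac1{2q}\sum_\sigma\|O_\sigma^{\mathsf T}ZO'_\sigma-Z\|_{\rm F}^2.$$
If $O\ne O'$, Lemma A.4 thus bounds the operator norm of $(1-\Phi)^{-1}$, and hence that of $\sum_{i<w}\Phi^i$, by $C\delta^{-2}$. If $O=O'$, the same holds on traceless matrices, and we apply it to $Z_t-I/m$.

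So, given the past, the average of $\xi_{t,1}\xi'_{t,1}$ over a window of length $w$ has mean within $C(\eta\sqrt w+\delta^{-2}/w)=o(n^{-\nu/2})$ of $\mathbf 1\{O=O'\}/m$. Apply Azuma's inequality to successive windows, and take a union over pairs. We obtain an event $\Omega$ with $\mu(\Omega^c)\le e^{-cn^\nu}$, for some $c>0$, on which
$$\Big|\frac1n\sum_{t\le n}\xi_{t,1}\xi'_{t,1}-\frac{\mathbf 1\{O=O'\}}m\Big|\le2n^{-\nu/2}\qquad\text{for all }O,O'\in\mathcal O.\tag{5.2}$$

*Second moment.* Put $Q_O=P_O(X^n)/\mu(X^n)$. Under $\mu$, the variable
$$Q_OQ_{O'}\prod_{t\le n}\big(1+2\eta^2\xi_{t,1}\xi'_{t,1}/q\big)^{-1}$$
has mean one. This has two consequences, both uniform over $\mathcal O$:

- $\mathbb EQ_O^2\le e^{n\eta^2}$, which is polynomial in $n$. By the Cauchy–Schwarz inequality, $P_O(\Omega)\to1$.
- By (5.2), $\mathbb E[Q_OQ_{O'}\mathbf 1_\Omega]\le1+o(1)$ for $O\ne O'$.

Under $P_O$, the variable $\ln Q_O$ is the sum of a martingale of variance $O(\ln n)$ and the predictable term
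$$\frac{\eta^2}{q}\sum_{t\le n}\xi_{t,1}^2+O(n\eta^3).$$
On $\Omega$ this term is $\beta'\ln n+o(1)$. Chebyshev's inequality shows that the events
$$\Omega_O=\Omega\cap\{n^\beta\le Q_O\le n^{\beta''}\}$$
satisfy $P_O(\Omega_O)\to1$ uniformly.

Let $Q$ be the average of $Q_O\mathbf 1_{\Omega_O}$ over $\mathcal O$. Under $\mu$,
$$\mathbb EQ\to1,\qquad \mathbb EQ^2\le n^{\beta''}/\#\mathcal O+1+o(1)=1+o(1).$$
Hence $\Pr\{Q>0\}\ge(\mathbb EQ)^2/\mathbb EQ^2\to1$. When $Q>0$, some $Q_O$ is at least $n^\beta$. ∎

**Proof of Theorem 2:** (a) Let $r_0$ be the rank, so that $\tau_{r_0}\ge\mu$. Proposition 1 excludes the finitely many $r<r_0$.

For $r=r_0+m$ with $m\ge1$, the penalty exceeds that of $r_0$ by at least
$$(q-1)(m^2+2mr_0)\log n\ge(D(m)+m)\log n.$$
By Theorem 3(a), the criterion at $r$ eventually exceeds the criterion at $r_0$ by at least
$$m\big(\log n-C(r_0+1)\log\log n\big),$$
simultaneously for all $m\ge1$. This tends to infinity uniformly in $m$.

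(b) Choose $r$ and $\beta$ with
$$\lambda(q-1)(r^2-1)<\beta<(q-1)(r-1)(r-2)/4.$$
Theorem 3(a) gives $\log(\tau_1(X^n)/\mu(X^n))=O(\log\log n)$ almost surely. By Theorem 3(b), rank $r$ is then preferred to rank $1$ with probability tending to one. ∎

## APPENDIX

The first lemma is Auerbach's determinant argument, known in learning theory as the construction of barycentric spanners [13].

**Lemma A.1:** Let $\mathcal F$ be a bounded set spanning a real vector space of finite dimension $N$. There is a basis $f_1,\ldots,f_N$ drawn from $\mathcal F$ in which every member of $\mathcal F$ has coordinates in $[-2,2]$. If $\mathcal F$ is compact, $[-1,1]$ can be achieved. If $\mathcal F$ consists of functions on a finite set, then
$$\sum_x\sup_{f\in\mathcal F}|f(x)|\le N\sup_{f\in\mathcal F}\sum_x|f(x)|.$$

*Proof:* Choose a basis whose absolute determinant is at least half the supremum, or is maximal in the compact case. Cramer's rule gives the coordinate bounds. For the last assertion, apply the compact case to the closure of $\mathcal F$. ∎

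The next lemma is a dimension count for generic matrices. Counts of this kind are used for spans of matrix product states in [14].

**Lemma A.2:** Let $\Psi(B,z)$ be a polynomial map into a finite-dimensional complex vector space. Here $B$ is a $q$-tuple of $m\times m$ matrices, and $z$ lists further variables. Suppose that

- $\Psi$ has degree at most $n$ in $B$;
- at most $N$ monomials in $z$ occur;
- the image of $\Psi(B,\cdot)$ is unchanged by simultaneous conjugation of $B$.

Then the values of $\Psi$ span a space of dimension at most $N\binom{n+D(m)}{D(m)}$. For $n\ge4$, this is at most $5N(n/2)^{D(m)}$.

In particular, the members of $\mathcal R_r$, restricted to words of length at most $n$, span a space of dimension at most $\Lambda_r(n)$. For $n\ge2$, $\Lambda_r(n)\le4n^{D(r)}$.

*Proof:* The case $m=0$ is immediate. For $m\ge1$, a dense set of tuples can be conjugated so that the first matrix is diagonal and the off-diagonal entries in the first row of the second matrix equal $1$. Such normalized tuples have $D(m)$ free entries. Counting monomials bounds the span of the corresponding values. That span is closed, so it contains all values.

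Each $P\in\mathcal R_r$ has the form $P(x)=zB_{x_1}\cdots B_{x_t}z'$ with $r\times r$ matrices, so we may take $m=r$ and $N=r^2$. Real vectors have the same rank over $\mathbb R$ as over $\mathbb C$.

Finally, $\binom{n+D}{D}=\prod_{i\le D}(1+n/i)$. For $n\ge4$ this is at most
$$(n/2)^D\prod_{i\le D}(1/2+2/i)\le5(n/2)^D.$$
For $n\ge2$ it is at most $n^D(D+1)(D+2)2^{-D-1}$. The bound on $\Lambda_r(n)$ follows from $r^2\le D(r)$ and $D(D+1)(D+2)2^{-D-1}\le4$. ∎

The third lemma is an entropy version of a martingale square-function estimate.

**Lemma A.3:** Let $\mu$ be a probability measure, and let $\psi,\psi^\sharp$ be as in (4.2). Let $\theta,Q>0$, and suppose $\psi^\sharp(\emptyset)\le\theta$. Let $\mathcal G$ be a set of words whose members of length at most $H$ satisfy $\mu(x)>0$ and $\psi^\sharp(x)\le\theta Q\mu(x)$. Then, for $1\le k\le H$,
$$\sum_{\substack{x\in\mathcal G\\|x|\le H-k}}\ \sum_{w\in A^k}|\psi(xw)-\psi(x)\mu(w|x)|\le6\theta\sqrt{kH\ln(1+Q)}.$$

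*Proof:* Rescale so that $\theta=1$. We have $\psi(x)=\sum_w\psi^\circ(xw)$. By splitting $\psi^\circ$ into its positive and negative parts, it suffices to prove the bound with constant $3$ when $\psi^\circ\ge0$.

Pad each word to length $H$ with a new letter, to which $\mu$ gives no mass. The weights $\psi^\circ$ then define a measure of mass $p\le1$ whose prefix masses extend $\psi$. We may assume $p>0$. Put $\omega=\psi+Q\mu$ and
$$\Phi_j=\sum_{|x|=j}\psi(x)\ln\frac{\psi(x)}{\omega(x)},$$
where the sum is over the enlarged alphabet. By the chain rule for divergence, $\Phi_j$ is nondecreasing. Also $\Phi_H\le0$, and $\Phi_0=-p\ln(1+Q/p)\ge-\ln(1+Q)$.

For $x\in\mathcal G$ with $\psi(x)>0$, the law $\omega(\cdot|x)$ is a mixture of $\psi(\cdot|x)$ and $\mu(\cdot|x)$ that gives the latter weight at least $1/2$. Let $y_j$ be the contribution of the words of length $j$ to the sum in the lemma. The chain rule, Pinsker's inequality and the Cauchy–Schwarz inequality give
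$$\Phi_{j+k}-\Phi_j\ge\frac18\sum_{x\in\mathcal G\cap A^j}\psi(x)\,\|\psi(\cdot|x)-\mu(\cdot|x)\|_k^2\ge\frac{y_j^2}8.$$
Thus $\sum_jy_j^2\le8k\ln(1+Q)$. There are at most $H$ terms, so $\sum_jy_j\le\sqrt{8kH\ln(1+Q)}$. ∎

**Lemma A.4:** Let $m\ge2$ and $d=(q-1)m(m-1)/2$. There is $c>0$ such that, for every small $\delta>0$, some family of $\lceil c\delta^{-d}\rceil$ tuples $O=(O_\sigma)_{\sigma\in A}$ of orthogonal $m\times m$ matrices satisfies
$$\sum_\sigma\|O_\sigma^{\mathsf T}ZO'_\sigma-Z\|_{\rm F}^2\ge c\delta^2\|Z\|_{\rm F}^2.$$
This holds for all $Z$ when $O\ne O'$, and for all traceless $Z$ when $O=O'$.

*Proof:* Fix a tuple $O^0$ of orthogonal matrices that contains $\operatorname{diag}(-1,1,\ldots,1)$ and the permutation matrix of an $m$-cycle. Only scalar matrices commute with both. The map
$$\mathcal DZ=\big((O^0_\sigma)^{\mathsf T}ZO^0_\sigma-Z\big)_\sigma$$
is therefore injective on traceless matrices. It preserves symmetry and skew-symmetry. Hence some $d$-dimensional space of tuples of skew-symmetric matrices is orthogonal to its range.

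For $B,B'$ in the ball of radius $\rho$ in that space, put $O_\sigma=O^0_\sigma e^{B_\sigma}$ and $O'_\sigma=O^0_\sigma e^{B'_\sigma}$. Write $Z=zI+Z_0$ with $Z_0$ traceless. The tuple $(O_\sigma^{\mathsf T}ZO'_\sigma-Z)_\sigma$ differs from
$$z(B'-B)+\mathcal DZ_0$$
by at most $C\rho\big(|z|\,\|B'-B\|_{\rm F}+\|Z_0\|_{\rm F}\big)$. The two displayed terms are orthogonal. For a small fixed $\rho$, the norm of the tuple is therefore at least a positive constant times $|z|\,\|B'-B\|_{\rm F}+\|Z_0\|_{\rm F}$. A $\delta$-separated subset of the ball gives the family. ∎
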